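\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\Trel}{T_{\mathrm{rel}}}
\newcommand{\Tint}{T_{\mathrm{int}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\bt}{\bar\tau}
\newcommand{\bL}{\bar\Lambda}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title[A uniform spectral gap for critical random-cluster dynamics]{A Uniform Spectral Gap for Critical Ising Random-Cluster Dynamics on Subgraphs of $\mathbb Z^d$, $d\geq7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the Glauber dynamics for the random-cluster representation of the zero-field Ising model has relaxation time $\Theta_d(m)$ on every $m$-edge subgraph of $\mathbb Z^d$, $d\geq7$, with free boundary conditions. The bound is uniform over all temperatures at or above the critical one, so the spectral gap shows no critical slowing down. At these temperatures and for $d\geq6$, the chain started from the empty configuration converges in $\widetilde O(m)$ steps. This gives a near-linear-time sampler for the critical Ising model on these graphs. The proofs combine a weighted form of the edge-count Poincar\'e inequality of Feng, Guo and Zhang with a martingale that reveals the cycles of a random even subgraph.
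\end{abstract}

\maketitle

\section{Introduction}

Markov chains that update one variable at a time usually slow down at a continuous phase transition. This paper shows that, in high dimensions, the spectral gap of a standard chain for the Ising model stays of optimal order all the way to the critical point.

Let $G=(V,E)$ be a finite loopless multigraph with $n$ vertices, $m\geq1$ edges and no isolated vertices. For $\beta>1$, the zero-field ferromagnetic \emph{Ising model} gives $\sigma\in\{\pm1\}^V$ probability proportional to $\beta^{|\{xy\in E:\sigma_x=\sigma_y\}|}$. Put $p:=1-1/\beta$ and $\rho:=p/(2-p)$. The associated \emph{random-cluster measure} is
\[
  \pi(X)\propto p^{|X|}(1-p)^{m-|X|}2^{\kappa(X)},\qquad X\subseteq E,
\]
where $\kappa(X)$ counts the components of $(V,X)$. Giving the components independent uniform signs produces an Ising sample \cite{ES88}. In particular, the two-point function is
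\[
  \tau(x,y):=\E[\sigma_x\sigma_y]=\pi(x\lr y),
\]
where $x\lr y$ means that $x$ and $y$ lie in one component.

The \emph{Glauber dynamics} $P$, which goes back to Sweeny \cite{Swe83}, picks a uniform edge and resamples it conditionally on the others. The edge becomes open with probability $p$ if its endpoints are connected without it, and with probability $\rho$ otherwise. We measure its speed by the relaxation time, the mixing time from the empty configuration, and the integrated autocorrelation time of the edge count:
\begin{gather*}
  \Trel:=\frac1{1-\lambda_2(P)},\qquad
  T_\emptyset(\eps):=\min\{t:\TV(P^t(\emptyset,\cdot),\pi)\leq\eps\},\\
  \Tint:=\sum_{t\geq0}\frac{\Cov(|Y_0|,|Y_t|)}{\Var|Y_0|}.
\end{gather*}
Here $\lambda_2(P)$ is the second largest eigenvalue and $(Y_t)$ is the stationary chain. A \emph{sweep} is $m$ steps.

Jerrum and Sinclair \cite{JS93} made the ferromagnetic Ising model tractable at all temperatures, and Guo and Jerrum \cite{GJ18} proved that $P$ mixes in polynomial time. Recently, Feng, Guo and Zhang \cite{FGZ26} improved the mixing time to $O(nm\log(m/\eps))$ and obtained an $\widetilde O(m+n^2)$-time sampler. Near-linear bounds are known in several regimes. Chen and Zhang \cite{CZ23} treat external fields bounded away from zero. Gheissari and Sinclair \cite{GS22} prove $O(n\log n)$ mixing of $P$ on free boxes of $\mathbb Z^d$ for each fixed $\beta$ below the critical value $\beta_c(d)$. Miao \cite{Mia26} gives a near-linear-time sampler on graphs of maximum degree $\Delta$ for $\beta\leq\Delta/(\Delta-2)$. On $\mathbb Z^d$, that threshold is strictly smaller than $\beta_c(d)$ \cite{Fis67}.

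At $\beta_c(d)$ the susceptibility is infinite, and the number of sweeps needed by the single-spin dynamics diverges with the volume. Polynomial upper bounds for it were proved for $d=2$ in \cite{LS12} and for $d\geq5$ in \cite{BD24}. Even the Swendsen--Wang dynamics needs $\Theta(n^{1/4})$ rounds on the critical complete graph \cite{LNNP14}. For $P$, the number of sweeps is at least of the order of the specific heat \cite{LS89}. Simulations in two and three dimensions led Deng, Garoni and Sokal \cite{DGS07} to suggest that this bound may give the right exponent. In high dimensions the specific heat is bounded, so sharpness would mean no slowdown at all. The best earlier upper bound that we know for $P$ at $\beta_c(d)$, $d\geq3$, is the $\widetilde O(n)$ sweeps of \cite{FGZ26}. We show that for $d\geq 7$ the relaxation time is a bounded number of sweeps.

\begin{theorem}\label{thm:main}
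Let $G$ be a finite subgraph of $\mathbb Z^d$, let $1<\beta\leq\beta_c(d)$, and let $\eps\in(0,1/2)$. The following hold with a constant $C_d$ that depends only on $d$.
\begin{itemize}
\item[(a)] If $d\geq7$, then
\[
  m\leq\Trel\leq C_d\,m\qquad\text{and}\qquad T_\emptyset(\eps)\leq C_d\,m\log^{3/2}(n/\eps).
\]
\item[(b)] If $d=6$, then $\Trel\leq C_d\,m\log^7n$ and $T_\emptyset(\eps)\leq C_d\,m\log n\,\log^{3/2}(n/\eps)$.
\item[(c)] If $d\geq5$, then $\Tint\leq C_d\,m$.
\end{itemize}
For $d\geq7$, the Ising model on $G$ can be sampled within total variation distance $\eps$ in time $O_d(n\log^2n\,\log^{3/2}(n/\eps))$. For $d=6$, the same holds with one more factor $\log n$.
\end{theorem}

The model is defined on $G$ itself, so the boundary conditions are free. The bound on $\Trel$ in (a) is equivalent to the Efron--Stein inequality
\[
  \Var_\pi f\leq C_d\sum_{b\in E}\E_\pi\bigl[\Var(f\mid X\setminus\{b\})\bigr]\qquad\text{for all }f,
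\]
for a measure whose correlation length is infinite in the limit. We do not prove near-linear mixing from the worst initial state; see Section~\ref{sec:conclude}.

\subsection{Proof Overview}

We work on general graphs, with the parameter
\[
  \Lambda:=\max_{x\in V}\sum_{y\in V}\tau(x,y)^{3/2}\in[1,n].
\]
In the setting of Theorem~\ref{thm:main}, $\Lambda$ is bounded for $d\geq7$ and is $O(\log n)$ for $d=6$.

\begin{theorem}[Mixing from the empty configuration]\label{thm:empty}
For every $G$, every $\beta>1$ and every $\eps\in(0,1)$,
\[
  T_\emptyset(\eps)\leq\left\lceil12\,\Lambda\,m\log^{3/2}\frac{16mn^2}{\eps}\right\rceil.
\]
\end{theorem}

The starting point is the inequality of \cite{FGZ26}, which bounds $\Cov(f,|X|)$, for increasing $f$, by $2nm$ times the Dirichlet form. Their proof flips the edges of a cycle one at a time, and the factor $n$ counts the possible positions $v$ of the far end of the flipped path. Two quantities are bounded by $1$ along the way. One is the indicator that $v$ is connected to the current edge, and the other is a ratio of partition functions. Keeping both replaces $n$ by a random weight of the form $\sum_{v:v\lr x}\tau(v,x')$. This weight has Gaussian tails on the scale $\Lambda$. The chain started from $\emptyset$ stays below $\pi$, so it rarely sees a large weight.

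This argument gives no spectral gap, because a test function can concentrate on the rare configurations where the weight is large. Removing the weight is the main task of the paper.

\begin{theorem}[Spectral gap]\label{thm:gap}
If $G$ has maximum degree $\Delta$, then for every $\beta>1$,
\[
  \Trel\leq\frac{C(\Delta\Lambda)^4}{1-p}\,m\log^3(2m),
\]
where $C$ is an absolute constant.
\end{theorem}

We first reduce to maximum degree three, so that an even subgraph is a disjoint union of cycles. Such a reduction is also used in \cite{Mia26}. We then reveal the cycles over a time interval $[0,1]$, each at a rate proportional to its length. This process is a version, for cycles, of the field dynamics of \cite{CFYZ21} and the negative-fields localization of \cite{CE22}. The usual analysis compares the variance lost at each instant with the variance that remains. We compare it with the Dirichlet form instead.

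Three facts make this work. First, the unrevealed part is always an Ising even subgraph with smaller correlations. Second, the variance lost involves only averages conditioned on small pieces of the even subgraph. Given any piece with $k$ vertices, the relevant weight has conditional mean $O(k^{6/d})$ on $\mathbb Z^d$, $d\geq7$. Third, a piece with $k$ vertices survives until time $t$ with probability about $e^{-tk}$. Up to logarithms in $t$, the number of sweeps is therefore at most $\int_0^1t^{-6/d}\,dt$, which is finite for $d\geq7$.

\section{Preliminaries}

\subsection{The Dirichlet Form}

For $f:2^E\to\mathbb R$ and $b\in E$, let $\nabla_bf(X):=f(X\cup\{b\})-f(X\setminus\{b\})$. Let $\theta_b\in\{\rho,p\}$ be the conditional probability that $b$ is open given the other edges. Then
\begin{equation}\label{eq:dirichlet}
  \mathcal E_P(f,g):=\langle f,g-Pg\rangle_\pi=\frac1m\sum_{b\in E}\E_\pi\bigl[\theta_b(1-\theta_b)\nabla_bf\,\nabla_bg\bigr],
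  \qquad \theta_b(1-\theta_b)\geq\frac{\rho(1-\rho)}2.
\end{equation}
The relaxation time is the least $T$ such that $\Var_\pi f\leq T\,\mathcal E_P(f,f)$ for all $f$. Since $\theta_b$ is increasing in $X$, copies of the chain can be coupled so that inclusions are preserved. By the FKG inequality, the edge indicators are nonnegatively correlated under $\pi$. See \cite{Gri06} for these facts.

\subsection{Weighted Even Subgraphs}

Let $K$ be a finite loopless multigraph with edge weights $r_b\in[0,1]$. For $S\subseteq E(K)$, let $r^S:=\prod_{b\in S}r_b$ and let $\partial S$ be the set of vertices of odd degree in $S$. Call $S$ \emph{even} if $\partial S=\emptyset$. We write $\oplus$ for symmetric difference and abbreviate $\{x\}\oplus\{y\}$ to $x\oplus y$. Put
\[
  Z_B(K):=\sum_{S:\partial S=B}r^S,\qquad Z(K):=Z_\emptyset(K),
\]
and let $\nu_K$ give each even $S$ probability $r^S/Z(K)$.

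The \emph{lift} $S^\uparrow$ is obtained by adding each edge $b$ to $S$ independently with probability $r_b$. Let $\pi_K$ be the law of $I^\uparrow$ for $I\sim\nu_K$, and let $\E_K$ be its expectation. For $K=G$ with all weights $\rho$, Grimmett and Janson \cite{GJ09} showed that $\pi_K=\pi$. As in \cite{FGZ26}, for every $B\subseteq V(K)$ and every function $F$,
\begin{equation}\label{eq:lift}
  \frac1{Z(K)}\sum_{S:\partial S=B}r^S\,\E F(S^\uparrow)
  =\E_K\bigl[F\cdot\one\{|B\cap U|\text{ is even for each component }U\}\bigr].
\end{equation}
Indeed, $r^S\Pr(S^\uparrow=X)$ takes the same value for all $S\subseteq X$. The sets $S\subseteq X$ with $\partial S=B$ form a coset of the cycle space of $X$ if the parity condition holds, and there are none otherwise.

It follows that $Z_B(K)\leq Z(K)$ and that
\[
  \tau_K(x,y):=\pi_K(x\lr y)=Z_{x\oplus y}(K)/Z(K).
\]
This is the two-point function of an Ising ferromagnet on $K$. Write $K'\leq K$ if $K'$ is obtained from $K$ by deleting vertices and lowering weights. Griffiths' inequality \cite{Gri67}, extended to weights $1$ by continuity, gives
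\begin{equation}\label{eq:griffiths}
  K'\leq K\quad\Longrightarrow\quad\tau_{K'}(x,y)\leq\tau_K(x,y)\quad\text{for all }x,y\in V(K').
\end{equation}

\subsection{Two Static Estimates}

\begin{lemma}\label{lem:gauss}
Let $a\in[0,\infty)^V$ and suppose that $\sum_{u,v}a_ua_v\tau(u,v)\leq s^2$, where $s>0$. For every $\lambda>0$,
\[
  \pi\Bigl(\text{some component $U$ has }\sum_{v\in U}a_v>\lambda\Bigr)\leq2e^{-\lambda^2/(2s^2)}.
\]
\end{lemma}

\begin{proof}
Newman's Gaussian inequality for zero-field ferromagnets \cite{New75} states that $\E\exp(z\sum_va_v\sigma_v)\leq e^{z^2s^2/2}$ for real $z$. Averaging over the signs of the components, the left side equals $\E_\pi\prod_U\cosh(z\sum_{v\in U}a_v)$. For $z>0$, this is at least $\frac12\E_\pi\exp(z\max_U\sum_{v\in U}a_v)$. Apply Markov's inequality with $z=\lambda/s^2$.
\end{proof}

\begin{lemma}\label{lem:triangle}
Let $A$ be a symmetric matrix with nonnegative entries such that $\sum_yA(x,y)^{3/2}\leq L$ for all $x$. Then every entry of the matrix cube $A^3$ is at most $L^2$.
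\end{lemma}

\begin{proof}
Write $A(x,u)A(u,v)A(v,y)$ as the geometric mean of the three numbers
\[
  \bigl(A(x,u)A(u,v)\bigr)^{3/2},\qquad \bigl(A(u,v)A(v,y)\bigr)^{3/2},\qquad \bigl(A(x,u)A(v,y)\bigr)^{3/2}.
\]
Each has sum at most $L^2$ over $u$ and $v$. Apply H\"older's inequality.
\end{proof}

\section{Mixing from the empty configuration}

For an edge $b=xx'$ and a configuration $X\subseteq E$, define
\[
  W_b(X):=1+\frac12\sum_{v:v\lr x}\tau(v,x')+\frac12\sum_{v:v\lr x'}\tau(v,x).
\]

\begin{lemma}[Weighted edge-count inequality]\label{lem:weighted}
For every $f:2^E\to\mathbb R$,
\[
  \bigl|\Cov_\pi(f,|X|)\bigr|\leq\rho(1-\rho)\sum_{b\in E}\E_\pi\bigl[W_b\,|\nabla_bf|\bigr].
\]
\end{lemma}

We deduce Theorem~\ref{thm:empty} before proving the lemma.

\subsection{Decay of the Edge Deficit}

\begin{proof}[Proof of Theorem~\ref{thm:empty}]
Let $W(X):=\max_y\max_U\sum_{v\in U}\tau(v,y)$, where $U$ ranges over the components of $(V,X)$. This function is increasing, $1\leq W\leq n$, and $W_b\leq2W$. Apply Lemma~\ref{lem:gauss} with $a_v=\tau(v,y)$. Lemma~\ref{lem:triangle} allows $s=\Lambda$, so a union bound over $y$ gives
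\begin{equation}\label{eq:tail}
  \pi(W>\lambda/2)\leq2n\,e^{-\lambda^2/(8\Lambda^2)}.
\end{equation}
Fix $L:=\log(16mn^2/\eps)$ and $\lambda:=\Lambda\sqrt{8L}$.

We track the edge deficit as in \cite{FGZ26}. Couple the chain $X_t$ started from $\emptyset$ with a stationary chain $Y_t$ so that $X_t\subseteq Y_t$. Then $\alpha_t:=\E|Y_t|-\E|X_t|$ is an upper bound on $\TV(P^t(\emptyset,\cdot),\pi)$. By reversibility, the density of $X_t$ with respect to $\pi$ is $h_t(X)=P^t(X,\emptyset)/\pi(\emptyset)$. It is decreasing, and $h_{t+1}=Ph_t$. Thus $f:=-h_t$ satisfies
\[
  0\leq\nabla_bf(X)\leq h_t(X\setminus\{b\}),\qquad
  \Cov_\pi(f,|X|)=\alpha_t,\qquad
  \mathcal E_P(f,|\cdot|)=\alpha_t-\alpha_{t+1}.
\]
Apply Lemma~\ref{lem:weighted} and split the expectation according to the value of $W$. By \eqref{eq:dirichlet}, the event $\{W\leq\lambda\}$ contributes at most $4m\lambda(\alpha_t-\alpha_{t+1})$.

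If $W(X)>\lambda$, then $W(X\setminus\{b\})>\lambda/2$, since deleting an edge splits a component into at most two. On this event, $W_b\nabla_bf(X)\leq2n\,\psi(X\setminus\{b\})$, where $\psi:=h_t\one\{W>\lambda/2\}$. The edge $b$ is closed with conditional probability at least $1-p$, so $\E_\pi\psi(X\setminus\{b\})\leq\E_\pi\psi/(1-p)$. Also $\rho(1-\rho)\leq2(1-p)$. Hence $\{W>\lambda\}$ contributes at most
\[
  4mn\,\E_\pi\psi=4mn\Pr\bigl(W(X_t)>\lambda/2\bigr)\leq4mn\,\pi(W>\lambda/2)\leq\eps/2,
\]
by $X_t\subseteq Y_t$ and \eqref{eq:tail}. Rearranging gives
\[
  \alpha_{t+1}-\frac\eps2\leq\Bigl(1-\frac1{4m\lambda}\Bigr)\Bigl(\alpha_t-\frac\eps2\Bigr).
\]
Since $\alpha_0\leq m$, we have $\alpha_t\leq\eps$ once $t\geq4m\lambda L$. Finally, $4\sqrt8<12$.
\end{proof}

\subsection{A Rooted Covariance Bound}

The next lemma is used for both Theorem~\ref{thm:empty} and Theorem~\ref{thm:gap}. Its proof is the cycle-flipping argument of \cite{FGZ26}, rooted at one vertex and with the ratio of partition functions retained. A sum over $b:x\to x'$ runs over all edges $b=xx'$ and both orientations of each.

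\begin{lemma}\label{lem:rooted}
Let $K$ be a weighted graph, let $f:2^{E(K)}\to\mathbb R$, and put $\Phi(S):=\E f(S^\uparrow)$. For $I\sim\nu_K$ and every vertex $v$,
\[
  \bigl|\Cov(\Phi(I),\deg_Iv)\bigr|\leq\sum_{b:x\to x'}r_b(1-r_b)\,\tau_K(v,x')\,\E_K\bigl[|\nabla_bf|\,\one\{v\lr x\}\bigr].
\]
\end{lemma}

\begin{proof}
Write $Z=Z(K)$. For each even set $D$, fix a partition into simple cycles, and let $Q_e$ be the cycle containing $e\in D$. For even $I,J$ and $e\in D:=I\oplus J$, let $s_e=1$ if $e\in I$ and $s_e=-1$ otherwise. Then
\[
  Z^2\Cov(\Phi(I),\deg_Iv)=\sum_{I,J}r^Ir^J\,\Phi(I)(\deg_Iv-\deg_Jv)
  =\sum_{I,J}r^Ir^J\sum_{e\in D:\,e\ni v}s_e\Phi(I).
\]
For fixed $D$ and $e$, the involution $(I,J)\mapsto(I\oplus Q_e,J\oplus Q_e)$ preserves $r^Ir^J$ and reverses $s_e$. Therefore
\begin{equation}\label{eq:switch}
  2Z^2\bigl|\Cov(\Phi(I),\deg_Iv)\bigr|\leq\sum_{I,J}r^Ir^J\sum_{e\in D:\,e\ni v}\bigl|\Phi(I)-\Phi(I\oplus Q_e)\bigr|.
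\end{equation}

Walk around $Q_e$, leaving $v$ along $e$, and flip each edge in both sets when it is traversed. Let $(S,S')$ be the pair just before an edge $b$ is traversed from $x$ to $x'$. Then $\partial S=\partial S'=v\oplus x$, $S\oplus S'=D$ and $r^Sr^{S'}=r^Ir^J$. The pair $(S,S')$ and the oriented edge $b$ determine $(I,J,e)$. They give $D$, the cycle and its direction, and the edges already flipped form the arc from $v$ to $x$. So the right side of \eqref{eq:switch} is at most
\[
  \sum_{b:x\to x'}\ \sum_{\substack{\partial S=\partial S'=v\oplus x\\ b\in S\oplus S'}}r^Sr^{S'}\bigl|\Phi(S\oplus\{b\})-\Phi(S)\bigr|.
\]
If $b\in S'$, the sum of $r^{S'}$ is at most $r_bZ_{v\oplus x'}(K)=r_bZ\tau_K(v,x')$. These terms total at most
\begin{equation}\label{eq:half}
  Z\sum_{b:x\to x'}r_b\,\tau_K(v,x')\sum_{\partial S=v\oplus x,\ b\notin S}r^S\bigl|\Phi(S\cup\{b\})-\Phi(S)\bigr|.
\end{equation}
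If $b\in S$, the sum of $r^{S'}$ is at most $Z\tau_K(v,x)$. Replacing $S$ by $S\setminus\{b\}$ and reversing $b$ shows that these terms also total at most \eqref{eq:half}. For $b\notin S$, we have $\Phi(S\cup\{b\})-\Phi(S)=(1-r_b)\E\nabla_bf(S^\uparrow)$. Now apply \eqref{eq:lift} with $B=v\oplus x$ and $F=|\nabla_bf|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
Give every edge of $G$ weight $\rho$, and let $X=I^\uparrow$ with $I\sim\nu_G$. Conditioning on $I$ gives
\[
  \Cov(f(X),|X|)=\rho(1-\rho)\sum_b\E\bigl[\one\{b\notin I\}\nabla_bf(X)\bigr]+(1-\rho)\Cov(\Phi(I),|I|).
\]
The first term accounts for the constant $1$ in $W_b$. For the second, write $|I|=\frac12\sum_v\deg_Iv$ and sum Lemma~\ref{lem:rooted} over $v$.
\end{proof}

\section{Spectral gap of random-cluster Glauber dynamics}\label{sec:gap}

In this section, $C$ denotes an absolute constant whose value may change between occurrences.

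\subsection{Reduction to Degree Three}

Define a weighted graph $H$ whose $2m$ vertices are the pairs $(x,b)$ with $b\in E$ and $x\in b$. Each edge $b=xy$ of $G$ joins $(x,b)$ to $(y,b)$ and has weight $\rho$. For each $x$, join the vertices $(x,b)$ into a path by new edges of weight $1$. Then $H$ is simple and has maximum degree at most three. For $u=(x,b)$, write $[u]:=x$.

Restriction to $E$ is a weight-preserving bijection from the even subgraphs of $H$ to those of $G$. So under $\pi_H$ the new edges are open and the old edges have law $\pi$. In particular, $\tau_H(u,v)=\tau([u],[v])$.

Let $N[u]$ consist of $u$ and its neighbours in $H$. Define the symmetric matrix $\bt$ and the number $\bL$ by
\[
  \bt(u,v):=\max_{u'\in N[u],\,v'\in N[v]}\tau_H(u',v'),\qquad
  \bL:=\max_u\sum_v\bt(u,v)^{3/2}.
\]
Then $1\leq\bL\leq\min\{16\Delta\Lambda,2m\}$. By \eqref{eq:griffiths}, $\bt(u,v)$ also bounds $\tau_K(u',v')$ for every $K\leq H$ and all such $u',v'$ in $K$. We use this repeatedly. Let $\bt_2$ and $\bt_3$ be the matrix square and cube of $\bt$. For an integer $k\geq1$, put
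\[
  Q(k):=\max_v\max_{|U|\leq k}\sum_{z\in U}\bt_3(v,z)\geq1.
\]
Let $\vol(j)$ be the largest number of vertices in a ball of radius $j$ in $H$.

\begin{proposition}\label{prop:master}
For every measurable choice of positive integers $(k_t)_{0<t<1}$,
\[
  \Trel\leq\frac{C\bL^2m}{1-p}\int_0^1\Bigl(Q(k_t)\log(2k_t)+\bL\sum_{k_t<j\leq2m}\vol(j)\log(2j)\,e^{-tj}\Bigr)dt.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $k_t:=\min\{2m,\lceil4\log(2m)/t\rceil\}$. The second term of the integrand is at most $(2m)^3\log(4m)(2m)^{-4}\leq1$. Lemma~\ref{lem:triangle} gives $Q(k)\leq k\bL^2$, and $\int_0^1k_t\,dt\leq C\log^2(2m)$. The theorem follows from $\bL\leq16\Delta\Lambda$.
\end{proof}

The rest of this section proves Proposition~\ref{prop:master}.

\subsection{Pinned Subgraphs}

Fix $K\leq H$, with weights $r$. Let $D$ be a subgraph of $K$, possibly empty or with isolated vertices. Write $|D|$ for its number of vertices, and $K-D$ for $K$ with these vertices deleted. Define
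\[
  w_K(D):=r^{E(D)}\frac{Z(K-D)}{Z(K)},\qquad
  \E_K^DF:=\E F\bigl((E(D)\cup I)^\uparrow\bigr),
\]
where $I\sim\nu_{K-D}$ and the lift is taken in $K$. Under $\E_K^D$, the configuration on $K-D$ has law $\pi_{K-D}$ and is independent of the edges that meet $V(D)$. For vertex-disjoint $D$ and $D'$,
\begin{equation}\label{eq:chain}
  w_K(D\cup D')=w_K(D)\,w_{K-D}(D').
\end{equation}
Every even subgraph of $K$ is a union of vertex-disjoint cycles. For a cycle $\gamma$, the number $w_K(\gamma)$ is the probability that $\gamma$ is one of the cycles of a sample from $\nu_K$.

Let $\mathcal A_K(v,x)$ be the set of connected subgraphs $A$ that contain $v$ and $x$ and satisfy $\partial E(A)=v\oplus x$. It includes all simple paths from $v$ to $x$. Let $\mathcal B_K(y,u;v,x)$ be the set of vertex-disjoint unions of a member of $\mathcal A_K(y,u)$ and a member of $\mathcal A_K(v,x)$. From now on, paths are simple and may consist of one vertex.

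\begin{lemma}\label{lem:pinned}
For all vertices $y,u,v,x$ of $K$ and every $F\geq0$,
\begin{align}
  \sum_{A\in\mathcal A_K(v,x)}w_K(A)\,\E_K^AF&=\E_K\bigl[F\,\one\{v\lr x\}\bigr],\label{eq:one}\\
  \sum_{D\in\mathcal B_K(y,u;v,x)}w_K(D)\,\E_K^DF&\leq\E_K\bigl[F\,\one\{y\lr u\}\bigr],\label{eq:two}\\
  w_K(\{v\})&\geq1/4,\label{eq:quarter}\\
  \sum_{\text{paths $\zeta$ from $v$ to $y$}}|\zeta|\,w_K(\zeta)&\leq3\sum_z\tau_K(v,z)\tau_K(z,y).\label{eq:length}
\end{align}
\end{lemma}

\begin{proof}
A set $S$ with $\partial S=v\oplus x$ splits uniquely into the component $A\in\mathcal A_K(v,x)$ of $v$ and an even subgraph of $K-A$. So \eqref{eq:one} follows from \eqref{eq:lift}.

For \eqref{eq:two}, map $D$ and an even subgraph $I$ of $K-D$ to $S=E(D)\cup I$. The map is injective, since $D$ is the union of the components of $y$ and $v$. Moreover $\partial S=(y\oplus u)\oplus(v\oplus x)$, and $y\lr u$ in every lift of $S$. Apply \eqref{eq:lift} to $F\one\{y\lr u\}$.

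An even subgraph uses either no edge at $v$ or one of at most three pairs of edges. Since $Z_B(K-v)\leq Z(K-v)$ for all $B$, we get $Z(K)\leq4Z(K-v)$. This is \eqref{eq:quarter}.

Inequality \eqref{eq:length} is a backbone estimate of the kind used in \cite{Aiz82}. It suffices to show that the paths through a fixed vertex $z$ have total weight at most $3\tau_K(v,z)\tau_K(z,y)$. Split such a path $\zeta$ at $z$ into $\zeta_1$ and $\zeta_2$. Let $K^{\zeta_1}$ be $K$ with the weights on $E(\zeta_1)$ set to zero. For fixed $\zeta_1$,
\[
  \sum_{\zeta_2}r^{E(\zeta_2)}Z(K-\zeta)\leq Z_{z\oplus y}(K^{\zeta_1})\leq\tau_K(z,y)\,Z(K^{\zeta_1}).
\]
The first inequality holds because $\zeta_2$ is recovered as the component of $z$, and the second is \eqref{eq:griffiths}. If $\partial S=v\oplus z$, all other vertices have degree $0$ or $2$ in $S$. So $S$ contains at most three paths from $v$ to $z$, and
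\[
  \sum_{\zeta_1}r^{E(\zeta_1)}Z(K^{\zeta_1})\leq3Z_{v\oplus z}(K).
\]
Combine the two displays and divide by $Z(K)$.
\end{proof}

For $f:2^{E(K)}\to\mathbb R$, define the local gradient $g_x:=\bigl(\sum_{b\ni x}r_b(\nabla_bf)^2\bigr)^{1/2}$ and put
\begin{align*}
  \mathcal D_K(f)&:=\sum_x\E_Kg_x^2,\\
  \mathcal J_K(f)&:=\sum_{\text{cycles }\gamma}|\gamma|\,w_K(\gamma)\bigl(\E_K^\gamma f-\E_Kf\bigr)^2,\\
  \mathcal R_{K,k}(f)&:=\sum_{v,x}\bt(v,x)^{3/2}\sum_{u\sim v}\sum_y\ \sum_{\substack{D\in\mathcal B_K(y,u;v,x)\\|D|>k}}\log(2|D|)\,w_K(D)\,\E_K^Dg_x^2,
\end{align*}
where $u\sim v$ denotes adjacency. The sum $\mathcal J_K$ measures how much $f$ depends on the presence of individual cycles. The key lemma bounds it by the unweighted form $\mathcal D_K$, plus a remainder that involves only large pinned subgraphs.

\begin{lemma}[Cycle inequality]\label{lem:cycle}
For every $K\leq H$, every $f$ and every integer $k\geq1$,
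\[
  \mathcal J_K(f)\leq C\bL^2\Bigl(Q(k)\log(2k)\,\mathcal D_K(f)+\mathcal R_{K,k}(f)\Bigr).
\]
\end{lemma}

We first use the lemma and then prove it.

\subsection{Revealing the Cycles}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
Here $r$ denotes the weights of $H$. View $f:2^E\to\mathbb R$ as a function on $2^{E(H)}$ that ignores the new edges. By \eqref{eq:dirichlet} and $\rho\leq p$,
\begin{equation}\label{eq:convert}
  \mathcal D_H(f)=2\rho\sum_{b\in E}\E_\pi(\nabla_bf)^2\leq\frac{4m}{1-p}\,\mathcal E_P(f,f).
\end{equation}
Let $I\sim\nu_H$, $X=I^\uparrow$ and $\Phi(I)=\E[f(X)\mid I]$. Given $I$, the edges of $X$ are independent. The Efron--Stein inequality therefore gives
\begin{equation}\label{eq:efron}
  \Var_\pi f\leq\mathcal D_H(f)+\Var\Phi(I).
\end{equation}

Give the edges independent uniform marks in $[0,1]$. Let $\Gamma_t$ be the union of those cycles of $I$ that contain an edge with mark at most $t$. For vertex-disjoint even subgraphs $\Gamma$ and $I'$,
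\begin{equation}\label{eq:joint}
  \Pr(\Gamma_t=\Gamma,\ I=\Gamma\cup I')=\frac{c_t(\Gamma)\,((1-t)r)^{I'}}{Z(H)},\qquad
  c_t(\Gamma):=\prod_{\gamma\subseteq\Gamma}r^{E(\gamma)}\bigl(1-(1-t)^{|\gamma|}\bigr),
\end{equation}
where the product is over the cycles of $\Gamma$. Let $H_t\leq H$ be the graph $H-\Gamma_t$ with weights $(1-t)r$. The weights factorize over cycles. So, given the history up to time $t$, the set $I\setminus\Gamma_t$ has law $\nu_{H_t}$ and its marks are independent and uniform in $(t,1]$. Hence $(\Gamma_t)$ is a Markov process that adds a cycle $\gamma$ of $H_t$ at rate $|\gamma|\,w_{H_t}(\gamma)/(1-t)$.

A lift in $H$ can be produced in two stages. First lift in $H_t$, and then add a set $R_t$ of independently chosen edges that raises each inclusion probability to $r_b$. For a function $F$ on $2^{E(H)}$, define a function on $2^{E(H_t)}$ by
\[
  F_t(Y):=\E_{R_t}F\bigl(Y\cup E(\Gamma_t)\cup R_t\bigr).
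\]
The bounded martingale $\E[f(X)\mid(\Gamma_s)_{s\leq t}]$ equals $\E_{H_t}f_t$, and tends to $\Phi(I)$ as $t\to1$. It varies smoothly between its finitely many jumps. When $\gamma$ is added, it jumps to $\E_{H_t}^\gamma f_t$. Its total variance is the expected sum of the squared jumps, so
\begin{equation}\label{eq:martingale}
  \Var\Phi(I)=\int_0^1\frac{\E\,\mathcal J_{H_t}(f_t)}{1-t}\,dt.
\end{equation}

To average Lemma~\ref{lem:cycle} over $\Gamma_t$, we use the following identity. For every subgraph $D$ of $H$ and every $F$,
\begin{equation}\label{eq:survive}
  \E\Bigl[\one\{D\subseteq H_t\}\,w_{H_t}(D)\,\E_{H_t}^DF_t\Bigr]=(1-t)^{|E(D)|}\,w_H(D)\,\E_H^DF.
\end{equation}
Indeed, \eqref{eq:joint} gives $\Pr(\Gamma_t=\Gamma)=c_t(\Gamma)Z(H_t)/Z(H)$. So the left side is
\[
  \frac{((1-t)r)^{E(D)}}{Z(H)}\sum_{\Gamma,I'}c_t(\Gamma)\,((1-t)r)^{I'}\,\E F\bigl((E(D)\cup E(\Gamma)\cup I')^\uparrow\bigr),
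\]
where $\Gamma$ and $I'$ are vertex-disjoint even subgraphs of $H-D$ and the lift is in $H$. For a given even $S$, the sum of $c_t(\Gamma)((1-t)r)^{I'}$ over all splittings $S=\Gamma\cup I'$ is $r^S$. This proves \eqref{eq:survive}.

Let $g_x$ be the local gradient of $f$ in $H$. By Jensen's inequality, $(\nabla_bf_t)^2\leq((\nabla_bf)^2)_t$. So the squared local gradient of $f_t$ in $H_t$ is at most $(1-t)(g_x^2)_t$. Taking $D$ empty in \eqref{eq:survive} gives
\begin{equation}\label{eq:avgD}
  \E\,\mathcal D_{H_t}(f_t)\leq(1-t)\,\mathcal D_H(f).
\end{equation}
Now let $D\in\mathcal B_H(y,u;v,x)$, with $u\sim v$ and $|D|=j$. It has two components, so $|E(D)|\geq j-2$ and $(1-t)^{|E(D)|}\leq e^2e^{-tj}$. Also, $y$ is within distance $j$ of $v$. For fixed $j,y,u,v,x$, inequality \eqref{eq:two} bounds the sum of $w_H(D)\E_H^Dg_x^2$ by $\E_Hg_x^2$. Hence \eqref{eq:survive} yields
\begin{equation}\label{eq:avgR}
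  \E\,\mathcal R_{H_t,k}(f_t)\leq C(1-t)\,\bL\,\mathcal D_H(f)\sum_{k<j\leq2m}\vol(j)\log(2j)\,e^{-tj}.
\end{equation}

Apply Lemma~\ref{lem:cycle} inside \eqref{eq:martingale} with $K=H_t$ and $k=k_t$, and then use \eqref{eq:avgD} and \eqref{eq:avgR}. The factors $1-t$ cancel. Together with \eqref{eq:efron} and \eqref{eq:convert}, this proves the proposition. The first term of \eqref{eq:efron} is absorbed because the integrand is at least $\log2$.
\end{proof}

\subsection{Proof of the Cycle Inequality}

Fix $K\leq H$, with weights $r$, and fix $f$. We omit the subscript $K$ from $w_K$, $\E_K$ and $\mathcal D_K$. For a subgraph $D$ and a vertex $v$ of $K-D$, define
\begin{equation}\label{eq:delta}
  \delta(D,v):=\sum_{x\in V(K-D)}\bt(v,x)\sum_{A\in\mathcal A_{K-D}(v,x)}w_{K-D}(A)\,\E^{D\cup A}g_x.
\end{equation}
This bounds the effect of extending $D$ by one step.

\begin{lemma}\label{lem:step}
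Let $D+v$ be $D$ with the isolated vertex $v$ added. Then $|\E^{D+v}f-\E^Df|\leq4\delta(D,v)$. If $D'$ is obtained from $D+v$ by adding an edge $b$ that joins $v$ to $D$, then $\sqrt{r_b}\,|\E^{D'}f-\E^Df|\leq8\delta(D,v)$.
\end{lemma}

\begin{proof}
For a function $F$ on $2^{E(K)}$, let $F'$ be its conditional expectation under $\E^D$ given the configuration on $K-D$. Then $\E_{K-D}^AF'=\E^{D\cup A}F$ for every subgraph $A$ of $K-D$. Also $\nabla_b(f')=(\nabla_bf)'$ for every edge $b$ of $K-D$.

Let $I\sim\nu_{K-D}$ and $\Phi(S):=\E f'(S^\uparrow)$, with the lift in $K-D$. Then $\E^Df$ is the mean of $\Phi(I)$, and $\E^{D+v}f$ is its mean conditioned on $\deg_Iv=0$. This event has indicator $1-\frac12\deg_Iv$, and it has probability at least $1/4$ by \eqref{eq:quarter}. Lemma~\ref{lem:rooted} gives
\[
  |\E^{D+v}f-\E^Df|\leq2\bigl|\Cov(\Phi(I),\deg_Iv)\bigr|
  \leq2\sqrt3\sum_x\bt(v,x)\,\E_{K-D}\bigl[(g_x)'\,\one\{v\lr x\}\bigr],
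\]
where we used $\sum_{b\ni x}r_b|\nabla_bf|\leq\sqrt3\,g_x$. By \eqref{eq:one} in $K-D$, the last sum equals $\delta(D,v)$.

For the second claim, note that $\E^{D'}f-\E^{D+v}f=(1-r_b)\E^{D+v}\nabla_bf$ and $\sqrt{r_b}\,|\nabla_bf|\leq g_v$. The term of \eqref{eq:delta} with $x=v$ and $A=\{v\}$ is at least $\frac14\E^{D+v}g_v$. So $\sqrt{r_b}\,|\E^{D'}f-\E^{D+v}f|\leq4\delta(D,v)$. Add the first bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
A cycle $\gamma$ of length $\ell$ can be listed as $(v_1,\dots,v_\ell)$ in $2\ell$ ways. Thus $2\mathcal J_K(f)$ is the sum of $w(\gamma)(\E^\gamma f-\E f)^2$ over all listings of all cycles. For a listing, let $\eta_j$ be the path $(v_1,\dots,v_j)$ and let $M_j:=\E^{\eta_j}f$. Then
\begin{equation}\label{eq:telescope}
  \E^\gamma f-\E f=(M_1-\E f)+(\E^\gamma f-M_\ell)+(M_\ell-M_1).
\end{equation}
It suffices to bound the contribution of the square of each term.

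\smallskip\noindent\emph{The first vertex and the last edge.}
By \eqref{eq:one} and Cauchy--Schwarz,
\[
  \delta(\emptyset,v)=\sum_x\bt(v,x)\,\E\bigl[g_x\one\{v\lr x\}\bigr]\leq\sum_x\bt(v,x)^{3/2}(\E g_x^2)^{1/2}.
\]
Hence $\sum_v\delta(\emptyset,v)^2\leq\bL^2\mathcal D(f)$. The cycles through a given vertex have total weight at most $1$. By Lemma~\ref{lem:step}, the first term of \eqref{eq:telescope} contributes at most $C\bL^2\mathcal D(f)$.

For the second term, let $b=v_\ell v_1$. Then $w(\gamma)=r_b\,w(\eta_\ell)$ and $(\E^\gamma f-M_\ell)^2\leq\E^{\eta_\ell}(\nabla_bf)^2$. By \eqref{eq:one}, its contribution is at most $2\sum_br_b\E(\nabla_bf)^2=\mathcal D(f)$.

\smallskip\noindent\emph{From cycles to paths.}
Splitting at $j=\ell/2$ shows that $\sum_{j=1}^{\ell-1}\bigl((\ell-j)\log(2j)\bigr)^{-1}\leq C$. By Cauchy--Schwarz,
\[
  (M_\ell-M_1)^2\leq C\sum_{j=1}^{\ell-1}(\ell-j)\log(2j)\,(M_{j+1}-M_j)^2.
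\]
Fix the path $\eta=\eta_j$, which runs from $y:=v_1$ to $u:=v_j$, and fix the next vertex $v:=v_{j+1}$. The remaining path $\zeta=(v_{j+1},\dots,v_\ell)$ lies in $K-\eta$, has $\ell-j$ vertices, and ends at one of at most three neighbours of $y$. By \eqref{eq:chain}, \eqref{eq:length} and Lemma~\ref{lem:step}, respectively,
\begin{gather*}
  w(\gamma)\leq r_{uv}\,w(\eta)\,w_{K-\eta}(\zeta),\qquad
  \sum_\zeta|\zeta|\,w_{K-\eta}(\zeta)\leq9\,\bt_2(v,y),\\
  r_{uv}(M_{j+1}-M_j)^2\leq64\,\delta(\eta,v)^2.
\end{gather*}
So the third term of \eqref{eq:telescope} contributes at most
\begin{equation}\label{eq:paths}
  C\sum_v\sum_{u\sim v}\sum_y\bt_2(v,y)\sum_\eta\log(2|\eta|)\,w(\eta)\,\delta(\eta,v)^2,
\end{equation}
where $\eta$ ranges over the paths from $y$ to $u$ that avoid $v$. Write $\delta(\eta,v)=\delta_{\leq}+\delta_{>}$, according to whether $|\eta\cup A|\leq k$ or $|\eta\cup A|>k$ in \eqref{eq:delta}. We use $\delta^2\leq2\delta_\leq^2+2\delta_>^2$.

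\smallskip\noindent\emph{Small pinned subgraphs.}
Summing over $\eta$ in \eqref{eq:paths} produces the random weight
\[
  \Psi_v(X):=\sum_y\bt_2(v,y)\,\one\{y\text{ is connected in $X$ to a vertex of }N[v]\}\geq1.
\]
We claim that, for every subgraph $D$ containing $v$ with $|D|\leq k$,
\begin{equation}\label{eq:psi}
  \E^D\Psi_v\leq4Q(k).
\end{equation}
Let $N[D]:=\bigcup_{z\in V(D)}N[z]$. An open path from $y\notin N[D]$ to $N[v]$, stopped when it first meets $N[D]$, lies in $K-D$. The configuration there has law $\pi_{K-D}$. So the probability of such a path is at most $4\sum_{z\in V(D)}\bt(y,z)$. If $y\in N[D]$, this bound is at least $1$. Multiplying by $\bt_2(v,y)$ and summing over $y$ gives \eqref{eq:psi}.

Write $g_x=\Psi_v^{1/2}\cdot g_x\Psi_v^{-1/2}$ and apply Cauchy--Schwarz jointly to the sums and the expectation in $\delta_\leq$. With $A$ restricted to $|\eta\cup A|\leq k$,
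\begin{equation}\label{eq:schur}
\begin{split}
  \delta_\leq^2\leq{}&\Bigl(\sum_x\bt(v,x)^{1/2}\sum_Aw_{K-\eta}(A)\,\E^{\eta\cup A}\Psi_v\Bigr)\\
  &\times\Bigl(\sum_x\bt(v,x)^{3/2}\sum_Aw_{K-\eta}(A)\,\E^{\eta\cup A}\frac{g_x^2}{\Psi_v}\Bigr).
\end{split}
\end{equation}
By \eqref{eq:one}, $\sum_Aw_{K-\eta}(A)\leq\bt(v,x)$. So \eqref{eq:psi} bounds the first factor by $4\bL Q(k)$. In the second factor, the weight cancels once we sum over $\eta$. Indeed, for fixed $v$ and $x$, \eqref{eq:chain} and \eqref{eq:two} give
\begin{align*}
  &\sum_{u\sim v}\sum_y\bt_2(v,y)\sum_{\eta,A}w(\eta)\,w_{K-\eta}(A)\,\E^{\eta\cup A}\frac{g_x^2}{\Psi_v}\\
  &\qquad\leq\sum_{u\sim v}\E\Bigl[\frac{g_x^2}{\Psi_v}\sum_y\bt_2(v,y)\one\{y\lr u\}\Bigr]\leq3\,\E g_x^2.
\end{align*}
Finally, $\delta_\leq=0$ unless $|\eta|\leq k$, and $\sum_v\bt(v,x)^{3/2}\leq\bL$. So $\delta_\leq$ contributes at most $C\bL^2Q(k)\log(2k)\mathcal D(f)$ to \eqref{eq:paths}.

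\smallskip\noindent\emph{Large pinned subgraphs.}
The argument for \eqref{eq:schur}, with $\Psi_v$ replaced by $1$, gives
\[
  \delta_>^2\leq\bL\sum_x\bt(v,x)^{3/2}\sum_{A:\,|\eta\cup A|>k}w_{K-\eta}(A)\,\E^{\eta\cup A}g_x^2.
\]
Since $\bt\leq1$, Cauchy--Schwarz gives $\bt_2(v,y)\leq\bL$. By \eqref{eq:chain}, the contribution of $\delta_>$ to \eqref{eq:paths} is at most $C\bL^2\mathcal R_{K,k}(f)$. Adding the contributions proves the lemma.
\end{proof}

\section{Proof of the main theorem}

The only input specific to the lattice is the infrared bound. Write $\langle x\rangle:=1+\|x\|_\infty$. For $d\geq3$ and $\beta\leq\beta_c(d)$,
\begin{equation}\label{eq:infrared}
  \tau(x,y)\leq C_d\langle x-y\rangle^{2-d}.
\end{equation}
For the free infinite-volume state at $\beta_c(d)$, this is the pointwise form of the bound of Fr\"ohlich, Simon and Spencer \cite{FSS76}; see \cite[Section~4]{DC17}. Griffiths' inequality extends it to all finite subgraphs and all smaller $\beta$. In this section, $C$ depends only on $d$.

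\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $n\leq2m\leq2dn$ and $1/(1-p)=\beta\leq\beta_c(d)$. By \eqref{eq:infrared}, $\Lambda\leq C$ for $d\geq7$ and $\Lambda\leq C\log n$ for $d=6$. Theorem~\ref{thm:empty} gives both bounds on $T_\emptyset(\eps)$, and Theorem~\ref{thm:gap} gives the rest of (b).

\smallskip\noindent\emph{The gap for $d\geq7$.}
The indicator $f$ of one edge has $\mathcal E_P(f,f)\leq\Var_\pi(f)/m$, so $\Trel\geq m$. For the upper bound we use Proposition~\ref{prop:master}. At most $2d$ vertices of $H$ correspond to each lattice site. So $\bL\leq C$ and $\vol(j)\leq Cj^d$. Recall the elementary convolution estimate
\[
  \sum_{z\in\mathbb Z^d}\langle x-z\rangle^{a-d}\langle z-y\rangle^{2-d}\leq C\langle x-y\rangle^{a+2-d},\qquad a\in\{2,4\},\ d\geq7.
\]
Since $\bt(u,v)\leq C\langle[u]-[v]\rangle^{2-d}$, it gives $\bt_3(u,v)\leq C\langle[u]-[v]\rangle^{6-d}$. The sum of $\langle z\rangle^{6-d}$ over $k$ lattice sites is largest for the $k$ sites nearest to the origin. Hence $Q(k)\leq Ck^{6/d}$.

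Take $k_t:=\lceil2(d+2)\,t^{-1}\log(2/t)\rceil$. Then
\[
  \sum_{j>k_t}\vol(j)\log(2j)\,e^{-tj}\leq Ce^{-tk_t/2}\sum_{j\geq1}j^{d+1}e^{-tj/2}\leq Ce^{-tk_t/2}\,t^{-d-2}\leq C.
\]
Since $6/d<1$, the integral $\int_0^1k_t^{6/d}\log(2k_t)\,dt$ is finite. Thus $\Trel\leq Cm$, which completes (a).

\smallskip\noindent\emph{The edge count for $d\geq5$.}
Let $g(X):=|X|-\E_\pi|X|$ and $f:=\sum_{t\geq0}P^tg$. Then
\[
  \Sigma:=\Tint\Var_\pi|X|=\Cov_\pi(f,|X|)=\mathcal E_P(f,f).
\]
Lemma~\ref{lem:weighted}, Cauchy--Schwarz and \eqref{eq:dirichlet} give $\Sigma^2\leq2m\Sigma\cdot\rho(1-\rho)\sum_b\E_\pi W_b^2$. The FKG inequality gives $\Var_\pi|X|\geq m\rho(1-\rho)/2$. Hence $\Tint\leq4\sum_b\E_\pi W_b^2$, and it remains to show that $\E_\pi W_b^2\leq C$.

For $R\geq1$, let $N_{x,R}$ count the vertices $v$ with $v\lr x$ and $\|v-x\|_\infty\leq R$. By \eqref{eq:infrared}, $\E_\pi N_{x,R}\leq CR^2$. Apply Lemma~\ref{lem:gauss} to the indicator of this box, with $s^2=CR^{d+2}$ and $\lambda=2s\sqrt{d\log(3R)}$. We obtain
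\[
  \E_\pi N_{x,R}^2\leq\lambda\,\E_\pi N_{x,R}+(3R)^{2d}\,\pi(N_{x,R}>\lambda)\leq CR^{(d+6)/2}\sqrt{\log(3R)}.
\]
Group the terms of $W_b$ into dyadic shells and use \eqref{eq:infrared} and Minkowski's inequality. This gives
\[
  (\E_\pi W_b^2)^{1/2}\leq1+C\sum_{R=1,2,4,\dots}R^{2-d}R^{(d+6)/4}\log^{1/4}(3R).
\]
The exponent of $R$ is $(14-3d)/4$, which is negative for $d\geq5$. This proves (c).

\smallskip\noindent\emph{The sampler.}
Run $P$ from $\emptyset$ for the number of steps given in (a) or (b), and give the resulting components independent uniform signs. Each step needs $O(1)$ edge updates and one connectivity query. These cost $O(\log^2n)$ amortized time with the data structure of \cite{HLT01}. Assigning the signs takes $O(n+m)$ time and does not increase the total variation distance.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}

Theorem~\ref{thm:empty} also improves on quadratic time below six dimensions. For subgraphs of $\mathbb Z^d$ with $d\in\{3,4,5\}$ and $\beta\leq\beta_c(d)$, the bound \eqref{eq:infrared} gives $\Lambda=O(n^{(6-d)/(2d)})$. The sampler then runs in time $\widetilde O(n^{3/2})$, $\widetilde O(n^{5/4})$ and $\widetilde O(n^{11/10})$, respectively. Theorem~\ref{thm:main}(c) suggests that the uniform gap persists in dimension five, but our argument does not reach that case.

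For the worst initial state we have only a weaker bound. On every graph, $W_b\leq2\chi$, where $\chi:=\max_x\sum_y\tau(x,y)$. So Lemma~\ref{lem:weighted} gives the inequality of \cite{FGZ26} with $2n$ replaced by $4\chi$, and their argument gives mixing in $\lceil4\chi m\log(2m/\eps)\rceil$ steps from any state. In the setting of Theorem~\ref{thm:main}, this is $\widetilde O(n^{1+2/d})$. It remains open here whether the chain started from the full edge set mixes in near-linear time. We also leave open the case of wired or periodic boundary conditions.

Finally, Feng, Guo and Zhang conjecture that no near-linear mixing bound holds on all graphs. Their evidence is the slowdown of Swendsen--Wang dynamics in the mean-field model and the predicted divergence of the specific heat in three dimensions. Our results are consistent with the conjecture. They show that mean-field critical behaviour alone does not force the relaxation time of the single-edge dynamics to be superlinear. At a fixed temperature and bounded degree, a polynomially large value of $\Trel/m$ requires a polynomially large $\Lambda$.

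\begin{thebibliography}{CFYZ21}

\bibitem[Aiz82]{Aiz82} M.~Aizenman, \emph{Geometric analysis of $\varphi^4$ fields and Ising models. Parts I and II}, Comm. Math. Phys. \textbf{86} (1982), 1--48.

\bibitem[BD24]{BD24} R.~Bauerschmidt and B.~Dagallier, \emph{Log-Sobolev inequality for near critical Ising models}, Comm. Pure Appl. Math. \textbf{77} (2024).

\bibitem[CE22]{CE22} Y.~Chen and R.~Eldan, \emph{Localization schemes: a framework for proving mixing bounds for Markov chains}, FOCS, 2022.

\bibitem[CFYZ21]{CFYZ21} X.~Chen, W.~Feng, Y.~Yin, and X.~Zhang, \emph{Rapid mixing of Glauber dynamics via spectral independence for all degrees}, FOCS, 2021.

\bibitem[CZ23]{CZ23} X.~Chen and X.~Zhang, \emph{A near-linear time sampler for the Ising model with external field}, SODA, 2023.

\bibitem[DC17]{DC17} H.~Duminil-Copin, \emph{Lectures on the Ising and Potts models on the hypercubic lattice}, arXiv:1707.00520.

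\bibitem[DGS07]{DGS07} Y.~Deng, T.~M. Garoni, and A.~D. Sokal, \emph{Critical speeding-up in a local dynamics for the random-cluster model}, arXiv:cond-mat/0701113.

\bibitem[ES88]{ES88} R.~G. Edwards and A.~D. Sokal, \emph{Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm}, Phys. Rev. D \textbf{38} (1988), 2009--2012.

\bibitem[FGZ26]{FGZ26} W.~Feng, H.~Guo, and Y.~Zhang, \emph{An $\widetilde O(n^2)$-time sampler for zero-field ferromagnetic Ising models}, arXiv:2609.26197.

\bibitem[Fis67]{Fis67} M.~E. Fisher, \emph{Critical temperatures of anisotropic Ising lattices. II. General upper bounds}, Phys. Rev. \textbf{162} (1967), 480--485.

\bibitem[FSS76]{FSS76} J.~Fr\"ohlich, B.~Simon, and T.~Spencer, \emph{Infrared bounds, phase transitions and continuous symmetry breaking}, Comm. Math. Phys. \textbf{50} (1976), 79--95.

\bibitem[GJ09]{GJ09} G.~Grimmett and S.~Janson, \emph{Random even graphs}, Electron. J. Combin. \textbf{16} (2009), R46.

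\bibitem[GJ18]{GJ18} H.~Guo and M.~Jerrum, \emph{Random cluster dynamics for the Ising model is rapidly mixing}, Ann. Appl. Probab. \textbf{28} (2018), 1292--1313.

\bibitem[Gri67]{Gri67} R.~B. Griffiths, \emph{Correlations in Ising ferromagnets. I}, J. Math. Phys. \textbf{8} (1967), 478--483.

\bibitem[Gri06]{Gri06} G.~Grimmett, \emph{The Random-Cluster Model}, Springer, 2006.

\bibitem[GS22]{GS22} R.~Gheissari and A.~Sinclair, \emph{Spatial mixing and the random-cluster dynamics on lattices}, arXiv:2207.11195.

\bibitem[HLT01]{HLT01} J.~Holm, K.~de~Lichtenberg, and M.~Thorup, \emph{Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity}, J. ACM \textbf{48} (2001), 723--760.

\bibitem[JS93]{JS93} M.~Jerrum and A.~Sinclair, \emph{Polynomial-time approximation algorithms for the Ising model}, SIAM J. Comput. \textbf{22} (1993), 1087--1116.

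\bibitem[LNNP14]{LNNP14} Y.~Long, A.~Nachmias, W.~Ning, and Y.~Peres, \emph{A power law of order $1/4$ for critical mean field Swendsen--Wang dynamics}, Mem. Amer. Math. Soc. \textbf{232} (2014).

\bibitem[LS89]{LS89} X.-J. Li and A.~D. Sokal, \emph{Rigorous lower bound on the dynamic critical exponents of the Swendsen--Wang algorithm}, Phys. Rev. Lett. \textbf{63} (1989), 827--830.

\bibitem[LS12]{LS12} E.~Lubetzky and A.~Sly, \emph{Critical Ising on the square lattice mixes in polynomial time}, Comm. Math. Phys. \textbf{313} (2012), 815--836.

\bibitem[Mia26]{Mia26} T.~Miao, \emph{Near-linear-time sampling of the ferromagnetic Ising model at the tree uniqueness threshold}, arXiv:2611.04786.

\bibitem[New75]{New75} C.~M. Newman, \emph{Inequalities for Ising models and field theories which obey the Lee--Yang theorem}, Comm. Math. Phys. \textbf{41} (1975), 1--9.

\bibitem[Swe83]{Swe83} M.~Sweeny, \emph{Monte Carlo study of weighted percolation clusters relevant to the Potts models}, Phys. Rev. B \textbf{27} (1983), 4445--4455.

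\end{thebibliography}

\end{document}
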